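\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\SP}{\phantom{....}}
\newcommand{\decline}{\textit{``discard''}}
\newcommand{\Ot}{\widetilde{O}}
\begin{document}

\title{M-best solutions in almost linear time for majority-invariant
fuzzy constraints on a fixed label set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
The article deals with the search for $d$ best solutions of a fuzzy (minimax)
constraint satisfaction problem that is invariant under an unknown non-uniform
majority operator. Schlesinger, Flach and Vodolazskiy solved this task for $n$
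variables at a cost of order $n^3$ per solution. We show that, for every fixed
label set, the total time can be made almost linear in the length of the input
plus the length of the output. If $N$ is the size of the input tables, the time
is $N^{1+o(1)}+\Ot(dn)$. For a problem of order two it is $\Ot(n^2+dn)$. The
constant factors are exponential in the number of labels, and the $d$ solutions
are returned as an unordered set. The algorithm is deterministic and needs no
information about the operator. It may be run on any problem: a returned set is
always correct, and a problem is discarded only if it has no majority
polymorphism. The main tool is a test that checks a group of constraints on all
solutions found so far, in time close to the sum, rather than the product, of
their numbers.
\end{abstract}
\begin{IEEEkeywords}constraint satisfaction, labeling, majority polymorphisms,
enumeration, Helly property.\end{IEEEkeywords}}
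\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction.}
A constraint satisfaction problem (CSP) asks for an assignment of labels to
variables that obeys a list of constraints. One of the oldest tractable classes
consists of constraints with a majority polymorphism \cite{JCC,FV}. It contains
2-satisfiability, and on three or more labels it also contains constraints of
other kinds, such as arbitrary permutations.

In the fuzzy version each constraint assigns a penalty to a labeling, and the
labeling is judged by its largest penalty. Schlesinger, Flach and Vodolazskiy
\cite{SFV} showed that $d$ best labelings can be found in polynomial time if the
penalties have a majority polymorphism. Each variable may have its own operator,
and the operators may be unknown. For $n$ variables and a fixed label set, their
algorithm solves a second order problem in time $O(dn^3+nd\log d)$.

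Such a problem can be read in time $O(n^2)$, and the answer can be written in
time $O(dn)$. We prove that these two unavoidable costs are, up to logarithmic
factors, the whole cost. For problems of arbitrary order, including sparse ones,
we obtain a bound that is almost linear in the input size plus $dn$. The label
set is fixed throughout. The class of problems and the guarantee on inputs
outside this class are those of \cite{SFV}.

The main novelty is that the input size and the number of solutions contribute
additively. The time available for one solution does not even suffice to check
it against the constraints. The result is stated in Section~\ref{Definitions}
and compared with earlier work in Section~\ref{Relations}.

\section{\label{Definitions}Problem definition and main result.}
Let $T$ be a set of $n\geqslant2$ objects, $K$ a fixed set of at least two
labels, and $W$ a totally ordered set. A labeling is an element $x\in K^T$. Its
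label at $i\in T$ is $x_i$, and its restriction to $S\subseteq T$ is $x_S$.
\begin{definition}
A problem $\Phi$ consists of a nonempty family $\mathbb S$ of nonempty subsets
of $T$ and of functions $\varphi_S\colon K^S\to W$, $S\in\mathbb S$, given by
full tables. Its order is $\max_{S\in\mathbb S}|S|$, its size is
$N=n+\sum_{S\in\mathbb S}|K|^{|S|}$, and its objective function is
$\varphi(x)=\max_{S\in\mathbb S}\varphi_S(x_S)$.
\end{definition}
\begin{definition}\label{Best}
For $1\leqslant d\leqslant|K|^n$, a set of $d$ best labelings is a set
$X\subseteq K^T$ such that $|X|=d$ and $\varphi(x)\leqslant\varphi(y)$ for all
$x\in X$, $y\notin X$. A larger $d$ is replaced by $|K|^n$.
\end{definition}
\begin{definition}
A (non-uniform) majority operator is a family $p=(p_i\mid i\in T)$ of maps
$K^3\to K$ with
\[p_i(a,a,b)=p_i(a,b,a)=p_i(b,a,a)=a.\]
It acts on labelings object by object. It is a polymorphism of $\Phi$ if
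\[\varphi_S(p(x,y,z))\leqslant\max\{\varphi_S(x),\varphi_S(y),\varphi_S(z)\}\]
for all $S\in\mathbb S$ and $x,y,z\in K^S$.
\end{definition}
Time is measured on a random access machine that compares two elements of $W$ in
one step. The symbol $\Ot$ hides factors polynomial in $\log(Nd)$. Constants may
depend exponentially on $|K|$.

Our result, proved in Theorem~\ref{Final}, is a deterministic algorithm that
returns for any problem either a set of $d$ best labelings or the message
\decline. The message never appears if the problem has a majority polymorphism.
The running time is
\begin{equation}\label{Bounds}
 \Ot(N+n^2+dn)\qquad\text{or}\qquad N^{1+o(1)}+\Ot(dn),
\end{equation}
according to which of two known graph algorithms is used as a subroutine. For
problems of order two the first bound is $\Ot(n^2+dn)$. Reading the input and
writing the output already take $N+dn$ steps.

As in the task posed in \cite{SFV}, the answer is a set. The algorithm also
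finds the $d$-th best value. The values of the individual labelings are not
computed; if they are wanted, they cost another $O(N)$ steps each.

The following example shows why it is not enough to pass from one solution to the
next and recheck only the objects that change.
\begin{example}{\bfseries Distant solutions.}\label{Grid}
Let $T=\{1,\dots,r\}^2$ and $K=\{0,1\}^2$. For $0\leqslant u,v\leqslant r$, give
the object $(i,j)$ the pair of truth values of $u\geqslant i$ and
$v\geqslant j$. These $(r+1)^2$ labelings are closed under bitwise majority.
Hence they are exactly the solutions of the constraints formed by their
projections onto all pairs of objects \cite{JCC}. Any two of them differ at
$r=\sqrt n$ objects or more. Rechecking the constraints at the changed objects
thus costs $\Omega(n^{5/2})$ over the whole list, in whatever order it is
traversed. The first bound in (\ref{Bounds}) is $\Ot(n^2)$.\qed
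\end{example}

\section{\label{Relations}Relations to known results.}
The nearest result is Theorem~2 of \cite{SFV}, whose algorithm takes time
$O(n^3|K|^3+dn^3|K|+nd\log d)$. Two standard methods offer other bounds.

Firstly, majority-invariant constraints become globally consistent after path
consistency has been established \cite{JCC}. A search without dead ends then
gives time $\Ot(n^3+dn)$ for second order problems. This method computes the
projections of the solution set onto all pairs of objects, a task that includes
the transitive closure of a directed graph. Our algorithm does not compute these
projections.

Secondly, Lawler's scheme \cite{Lawler} repeatedly calls a solver for the
consistency problem, for instance singleton arc consistency \cite{CDG}. Even one
pass over the constraints per solution costs $dN$. For $N$ of order $n^2$ and
$d=n$, both methods thus give cubic bounds at best, whereas (\ref{Bounds}) is
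quadratic up to logarithmic factors.

For two labels, enumeration at a cost of $O(n)$ per solution goes back to
Feder's work on 2-satisfiability \cite{Feder}, and we claim nothing new in that
case. There, once equivalent variables are identified, the solutions are
connected by changes of single variables. Example~\ref{Grid} shows that this
property fails for larger label sets. We know of no earlier bound of the form
(\ref{Bounds}) for arbitrary majority operators.

Recent work widens the class of operators that can be handled without being
known. Building on Zhuk's universal algorithm \cite{Zhuk}, Bodirsky
\cite{Bodirsky} finds a solution of any satisfiable instance with a non-uniform
idempotent Siggers polymorphism, in time $\Ot(N^7)$ for a fixed label set. With
Lawler's scheme this gives $d$ best labelings in polynomial time for a larger
class than ours. Our subject is the exponent.

Several ingredients of our proof have known sources. The reduction to order two
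is taken from \cite{SFV}. The connection between majority operators and the
Helly property is classical \cite{FV}. Strong components of an implication graph
were used for 2-satisfiability in \cite{APT}. The propagation of label subsets
and the use of absorbing subsets follow Barto and Kozik \cite{BK}. The growth of
the list in Section~\ref{Including} resembles the generation of maximal
independent sets in \cite{TIAS} and enumeration along a chain of endomorphisms
\cite{SS,BDGM}. The step that removes the product $dN$ is the simultaneous test
of Section~\ref{Selecting}.

We use one result on graphs. The strong components of a directed graph with
$O(n)$ nodes can be maintained deterministically under $O(n+m)$ insertions of
distinct arcs, every merger of components being reported. The total time is
$O(n^2\log n)$ by \cite{BFGT}, and $(n+m)^{1+o(1)}$ by \cite{CKLMP}. We write
$\sigma(n,m)$ for either bound.

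\section{\label{Transforming}Transforming problems of arbitrary order to tight
networks.}
The projection of $\varphi_S$ onto a subset of $S$ is obtained by minimizing over
the labels of the other objects. Section~4 of \cite{SFV} proves the following.
If $\varphi_S$ has a majority polymorphism, then it is the maximum of its
projections onto the subsets of one or two objects. Moreover, projections and
pointwise maxima inherit polymorphisms.

We compute these projections and test the equality on every row of every table.
If it fails, the problem is discarded. Otherwise, taking maxima of functions
with the same arguments gives a second order problem with the same objective
function. Since $|S|\leqslant\log_2N$, this takes time $O(N\log^2N)$. A pair of
objects that carries a function is called an edge. The number of edges is
$m=O(N)$.

For a threshold $w\in W$, the inequality $\varphi(x)\leqslant w$ is now a system
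of ordinary constraints of the following form.
\begin{definition}
A network consists of sets $A_i\subseteq K$, $i\in T$, and of relations
$R_{ij}=R_{ji}^{-1}\subseteq A_i\times A_j$, one for each edge. A solution is a
labeling with $x_i\in A_i$ for all objects and $(x_i,x_j)\in R_{ij}$ for all
edges. The network is arc consistent if all $A_i$ are nonempty and each $R_{ij}$
projects onto the whole of $A_i$ and of $A_j$.
\end{definition}
An operator is a polymorphism of a network if all $A_i$ and $R_{ij}$ are closed
under it. A polymorphism of $\Phi$ is a polymorphism of the network for every
threshold. For a binary relation $R$ we write
$R(U)=\{b\mid(a,b)\in R\text{ for some }a\in U\}$.
\begin{definition}
The subset graph of an arc consistent network has the nodes $(i,U)$,
$\emptyset\ne U\subseteq A_i$. For every edge $\{i,j\}$ it has the arcs
$(i,U)\to(j,R_{ij}(U))$ and $(j,V)\to(i,R_{ji}(V))$. The network is tight if no
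strong component of this graph has two nodes at the same object.
\end{definition}
\begin{lemma}\label{Tight}
In time $O(\sigma(n,m)+(n+m)\log n)$ one can either establish that a network has
no solution or transform it into a tight network. The transformation preserves
the set of solutions and every majority polymorphism.
\end{lemma}
\begin{IEEEproof}
We only shrink the sets $A_i$ and restrict the relations accordingly. Initially,
and after each change, we restore arc consistency by removing labels that have
no partner on some edge. This preserves solutions and polymorphisms. It costs
$O(n+m)$ in total, because each $A_i$ shrinks at most $|K|$ times. If some $A_i$
becomes empty, there is no solution.

Maintain a graph $H$ on all pairs $(i,U)$, $U\subseteq K$. It has an arc
$(i,U)\to(j,V)$ whenever $\{i,j\}$ is an edge and $R_{ij}(U)\subseteq V$ for the
current relation. Arcs only appear, and there are $O(m)$ of them. So the strong
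components of $H$ can be maintained in time $\sigma(n,m)$.

Call $P\subseteq K^2$ a link from $(i,U)$ to $(j,V)$ if
\begin{itemize}
\item $P(U)\subseteq V$;
\item $(x_i,x_j)\in P$ for every solution $x$;
\item $P$ is closed under $(p_i,p_j)$ for every majority polymorphism $p$ of the
initial network.
\end{itemize}
The current $R_{ij}$ is a link for each corresponding arc. Equality is a link
from a node to itself, and a composition of links is a link.

Every component has a root, and every node stores a link to its root and a link
from it. When components merge, we keep the root and the links of a part with
the most nodes. The other nodes receive links by a forward and a backward search
from this part within the new component. Only arcs incident to these other nodes
have to be inspected. The component of each such node at least doubles, so the
total cost is $O((n+m)\log n)$.

If a merger brings two nodes $(i,U)$ and $(i,V)$ together, composition through
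the root gives links $P$ and $P'$ between them in the two directions. Replace
$A_i$ by
\[\{a\in A_i\mid(a,a)\in P\cap P'\}.\]
This preserves solutions and majority polymorphisms. From then on
$U\cap A_i=V\cap A_i$.

When no arc remains to be inserted, the subset graph is a subgraph of $H$. If
two of its nodes $(i,U)$ and $(i,V)$ lie in one strong component, then
$U=U\cap A_i=V\cap A_i=V$.
\end{IEEEproof}
\begin{definition}
A condition is a node $(i,U)$ of the subset graph that is reachable, by zero or
more arcs, from a node of the form $(j,\{a\})$. We also call $U$ a condition at
$i$. A network has the Helly property if, for every $i$ and $a,b,c\in A_i$, some
label belongs to all conditions at $i$ that contain at least two entries of
$(a,b,c)$.
\end{definition}
The conditions can be found, and this property tested, in time $O(n+m)$.
\begin{lemma}\label{Helly}
An arc consistent network with a majority polymorphism has the Helly property.
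In any network with the Helly property, pairwise intersecting conditions at one
object have a common label.
\end{lemma}
\begin{IEEEproof}
Let $p$ be a majority polymorphism. Call $U\subseteq A_i$ absorbing if
$p_i(a,b,c)\in U$ whenever $a,b,c\in A_i$ and at least two of them lie in $U$.
Singletons are absorbing.

Let $U$ be absorbing, and let two of $b_1,b_2,b_3\in A_j$ lie in $R_{ij}(U)$. By
arc consistency there are pairs $(a_k,b_k)\in R_{ij}$ with two of the $a_k$ in
$U$. Applying $p$ to these pairs gives $p_j(b_1,b_2,b_3)\in R_{ij}(U)$. Hence all
conditions are absorbing, and $p_i(a,b,c)$ is the label required by the Helly
property.

For the second statement, take pairwise intersecting conditions
$U_1,\dots,U_k$, $k\geqslant3$. By induction there are labels $a_1,a_2,a_3$ such
that $a_l$ lies in all of them except possibly $U_l$. Each of the $k$ conditions
contains two entries of $(a_1,a_2,a_3)$, so they have a common label.
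\end{IEEEproof}
The operator plays no further role. The next section uses only tightness and the
Helly property, which the algorithm can enforce and verify, respectively.

\section{Tight networks.}
In Sections~\ref{Including} and \ref{Selecting} the network is tight and has the
Helly property.

\subsection{\label{Including}A general approach for including labels.}
The strong components formed by conditions are called classes. Number them
$1,\dots,q$ so that no arc leads to a class with a larger number. By tightness,
class $s$ has the form $\{(i,U^s_i)\mid i\in T_s\}$ for a set of objects $T_s$.
Let $Q_s$ be the set of conditions outside class $s$ that are heads of arcs from
it. Every object lies in at most $2^{|K|}$ of the sets $T_s$, and therefore
\begin{equation}\label{Sums}
 q\leqslant\sum_s|T_s|=O(n),\qquad\sum_s|Q_s|=O(m).
\end{equation}

A labeling $x$ satisfies $(i,U)$ if $x_i\in U$. A solution that satisfies a
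condition satisfies all conditions reachable from it. In particular, it
satisfies either all conditions of a class or none of them. Call class $s$ void
if some $(i,U)\in Q_s$ has $i\in T_s$ and $U\cap U^s_i=\emptyset$. No solution
satisfies a void class.

Order each $A_i$ as follows. For $a\ne b$, take the first class $s$ for which
$i\in T_s$ and $U^s_i$ contains exactly one of the two labels. The label that it
contains is the smaller one. Such a class exists because singletons are
conditions. This is a lexicographic order, so it is total.
\begin{definition}
A set $Z$ of conditions is coherent if it contains the head of every arc whose
tail it contains, and any two of its conditions at the same object intersect.
The intersection of its conditions at $i$ is denoted by $Z_i$; it is $A_i$ if
there are none. The labeling $(\min Z_i\mid i\in T)$ is denoted by $\min Z$.
\end{definition}
The sets $Z_i$ are nonempty by Lemma~\ref{Helly}.
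\begin{lemma}\label{Minimum}
If $Z$ is coherent, then $\min Z$ is a solution.
\end{lemma}
\begin{IEEEproof}
Let $\{i,j\}$ be an edge and $a\in Z_i$. For every $(j,V)\in Z$ we have
$(i,R_{ji}(V))\in Z$, so the condition $R_{ij}(\{a\})$ intersects $V$.
Lemma~\ref{Helly} gives
\begin{equation}\label{Support}
 R_{ij}(\{a\})\cap Z_j\ne\emptyset\quad\text{for all }a\in Z_i.
\end{equation}
Say that $(i,U)$ meets $Z$ if $U\cap Z_i\ne\emptyset$. By (\ref{Support}), if a
condition meets $Z$, then so does every condition reachable from it.

Go through the classes $s=1,\dots,q$, and add class $s$ to $Z$ if its conditions
meet the current $Z$. Before step $s$, every condition of an earlier class
either belongs to $Z$ or does not meet it. Hence, if class $s$ is added, then
$Q_s\subseteq Z$ already. The class has at most one condition at each object, so
$Z$ remains coherent.

No earlier class distinguishes two labels of the current $Z_i$. Therefore, if
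$U^s_i$ intersects $Z_i$, it contains $\min Z_i$. The labeling $\min Z$ thus
never changes. At the end no class distinguishes two labels of $Z_i$, so all
$Z_i$ are singletons. By (\ref{Support}) they form a solution.
\end{IEEEproof}
\begin{definition}
For $0\leqslant t\leqslant q$ and $a\in A_i$, let $B^t_i(a)$ be the intersection
of $A_i$ with all conditions at $i$ that contain $a$ and belong to the classes
$1,\dots,t$. The label $a$ is $t$-active at $i$ if $a=\min B^t_i(a)$. The set of
solutions all of whose labels are $t$-active is denoted by $X_t$.
\end{definition}
We have $X_0\subseteq X_1\subseteq\dots\subseteq X_q$. By Lemma~\ref{Minimum}
with $Z=\emptyset$, the set $X_0$ consists of the single labeling
$(\min A_i\mid i\in T)$. The set $X_q$ contains all solutions.
\begin{lemma}\label{Active}
(a) If $Z$ is coherent and lies within the classes $1,\dots,t$, then
$\min Z\in X_t$.

(b) If $a$ and $b$ are $t$-active at $i$ and $b\in B^t_i(a)$, then $a=b$.
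\end{lemma}
\begin{IEEEproof}
For $a=\min Z_i$ we have $a\in B^t_i(a)\subseteq Z_i$, so $a$ is $t$-active.
Together with Lemma~\ref{Minimum} this proves (a).

In (b), suppose that $a\ne b$. Then $a<b$, so the first class that distinguishes
them contains $a$ and not $b$. Its number exceeds $t$, since $b\in B^t_i(a)$.
Thus $B^t_i(a)=B^t_i(b)$, and this set would have two least elements.
\end{IEEEproof}
\begin{definition}
For $s\leqslant t$ and a solution $x$, the move $\mu^t_s(x)$ is the following
labeling. Outside $T_s$ it agrees with $x$. At $i\in T_s$, take the conditions
of the classes $1,\dots,t$ that contain $x_i$ and intersect $U^s_i$. The label
of $\mu^t_s(x)$ is the least element of $U^s_i$ that lies in all of them.
\end{definition}
This element exists by Lemma~\ref{Helly}. Each label of a move is computed in
constant time from $x_i$, without consulting the edges. A move need not be a
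solution, but it is one in the following case.
\begin{lemma}\label{Move}
Let $s\leqslant t$ and let class $s$ not be void. If $x\in X_t$ satisfies $Q_s$,
then $\mu^t_s(x)\in X_t$.
\end{lemma}
\begin{IEEEproof}
Let $Z'$ consist of the conditions $(i,U)$ of the classes $1,\dots,t$ such that
$x_i\in U$ and either $i\notin T_s$ or $U\cap U^s_i\ne\emptyset$. Let $Z$ be the
union of $Z'$ and class $s$. Any two conditions of $Z$ at one object intersect.

An arc from class $s$ ends in that class or in $Q_s$, and $Q_s\subseteq Z'$ by
the assumptions. Suppose that an arc $(i,U)\to(j,V)$ leads from $Z'$ out of $Z$.
Since $x$ satisfies $(j,V)$, this means that $j\in T_s$ and
$V\cap U^s_j=\emptyset$. Then $U'=R_{ji}(U^s_j)$ is disjoint from $U$, so
$x_i\notin U'$ and $(i,U')\notin Q_s$. But $(i,U')$ is the head of an arc from
class $s$. Hence it belongs to this class, that is, $i\in T_s$ and $U'=U^s_i$.
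This contradicts $(i,U)\in Z'$.

Thus $Z$ is coherent. On $T_s$, the labeling $\min Z$ equals $\mu^t_s(x)$ by
definition. For $i\notin T_s$ we have $Z_i=B^t_i(x_i)$, whose least element is
$x_i$. So $\mu^t_s(x)=\min Z$, and Lemma~\ref{Active}(a) applies.
\end{IEEEproof}
Let $G_t$ denote the set of those $x\in X_{t-1}$ that satisfy $Q_t$.
\begin{lemma}\label{Growth}
If class $t$ is void, then $X_t=X_{t-1}$. Otherwise
\begin{equation}\label{Recurrence}
 X_t=X_{t-1}\cup\{\mu^t_t(x)\mid x\in G_t\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $y\in X_t\setminus X_{t-1}$. Then $B^t_i(y_i)\ne B^{t-1}_i(y_i)$ for some
$i$. So $y$ satisfies class $t$, which is therefore not void.

The conditions of the classes $1,\dots,t-1$ satisfied by $y$ form a coherent set
$Z\supseteq Q_t$. By Lemma~\ref{Active}(a), $x=\min Z$ belongs to $G_t$. By
Lemma~\ref{Move}, $y'=\mu^t_t(x)$ belongs to $X_t$.

A condition of $Z$ at an object $i\in T_t$ shares the label $y_i$ with $U^t_i$.
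Hence $y'$ satisfies all of $Z$ as well as class $t$. This says that
$y'_i\in B^t_i(y_i)$ for all $i$, and Lemma~\ref{Active}(b) gives $y'=y$.

The opposite inclusion in (\ref{Recurrence}) follows from Lemma~\ref{Move}.
\end{IEEEproof}

\subsection{\label{Selecting}Testing all known solutions at once.}
It remains to find $G_t$. Testing each member of $X_{t-1}$ separately would cost
up to $d\,|Q_t|$, and so $dm$ over all classes. Instead, we find some violators
directly and let the others be discovered through moves.

Fix $t$, write $X=X_{t-1}$, and let $D_i=\{x_i\mid x\in X\}$.
\begin{definition}
A transition is a triple $(x,s,y)$ such that $s<t$, both $x$ and $y$ belong to
$X$, the solution $x$ does not satisfy class $s$, and $y=\mu^{t-1}_s(x)$.
\end{definition}
\begin{lemma}\label{Few}
There are at most $2^{|K|+1}|X|\log_2|X|$ transitions.
\end{lemma}
\begin{IEEEproof}
Fix an order of the objects and form the prefix tree of $X$, with one level for
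each object. At each inner node, call one child with the most leaves heavy and
the other children light. The path to a leaf enters at most $\log_2|X|$ light
children. Call a pair $(x,s)$ light if the path to $x$ enters a light child at
an object of $T_s$. There are at most $2^{|K|}|X|\log_2|X|$ light pairs.

For each $s$, group the members of $X$ by their restrictions to
$T\setminus T_s$. The paths to two members of a group separate at an object of
$T_s$, where at least one of them enters a light child. So a group of
$k\geqslant2$ members gives at least $k-1\geqslant k/2$ light pairs.

A transition $(x,s,y)$ is determined by $(x,s)$, and $x$ and $y$ are distinct
members of one group for $s$. Hence there are at most twice as many transitions
as light pairs.
\end{IEEEproof}
Call a class $s<t$ \emph{forced} if some $(i,U)\in Q_t$ with $i\in T_s$ has
$U\cap D_i\subseteq U^s_i$. Call it \emph{blocked} if some $(i,U)\in Q_t$ with
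$i\in T_s$ has $U\cap U^s_i=\emptyset$.
\begin{algorithm}{\bf Selection of solutions.}\label{Select}\\
{\bf Input:} $Q_t$, the set $X$, the sets $D_i$, the transitions.\\
{\bf Output:} $G_t$.\\
1. Mark the forced and the blocked classes;\\
2. reject $x$ for each transition $(x,s,y)$ with $s$ forced;\\
3. whenever some $y$ is rejected, reject $x$ for each\\
\SP transition $(x,s,y)$ with $s$ not blocked;\\
4. let $Y$ be the set of unrejected members of $X$;\\
\SP if $Y=\emptyset$, return $\emptyset$;\\
5. take any one member of $Y$; if it satisfies $Q_t$,\\
\SP return $Y$, otherwise return $\emptyset$.\qed
\end{algorithm}
Steps 1 and 5 cost $O(|Q_t|)$, because each object lies in a bounded number of
classes. Steps 2 and 3 are one backward search along the transitions. By
Lemma~\ref{Few}, the complexity is
\begin{equation}\label{SelectCost}
 O\bigl(|Q_t|+|X|\log(2|X|)\bigr).
\end{equation}
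\begin{lemma}\label{Selection}
Algorithm~\ref{Select} returns $G_t$.
\end{lemma}
\begin{IEEEproof}
We show first that no member of $G_t$ is rejected. A member of $G_t$ satisfies
all forced classes, so it is not rejected in step 2. Let $(x,s,y)$ be a
transition with $x\in G_t$ and $s$ not blocked, and let $(i,U)\in Q_t$. If
$i\notin T_s$, then $y_i=x_i\in U$. If $i\in T_s$, then $U$ is one of the
conditions that define the label $y_i$ of the move, so again $y_i\in U$. Hence
$y\in G_t$, and step 3 cannot be the first to reject a member of $G_t$. Thus
$G_t\subseteq Y$.

If $G_t=\emptyset$, steps 4 and 5 return $\emptyset$. Otherwise fix $z\in G_t$.
We prove that every $x\in X\setminus G_t$ is rejected, by induction on the number
of classes $s<t$ satisfied by $z$ but not by $x$.

Choose $(i,U)\in Q_t$ with $x_i\notin U$. Among the classes reachable from
$(i,U)$, including its own, let $s$ be the first that $x$ does not satisfy. Then
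$s<t$, and $x$ satisfies $Q_s$. The solution $z$ satisfies both $Q_t$ and class
$s$, so this class is neither void nor blocked. By Lemma~\ref{Move},
$y=\mu^{t-1}_s(x)$ belongs to $X$. Hence $(x,s,y)$ is a transition.

Suppose that $i\in T_s$. Every solution that satisfies $(i,U)$ satisfies class
$s$, so $U\cap D_i\subseteq U^s_i$. The class is forced, and $x$ is rejected in
step 2.

Suppose that $i\notin T_s$. Then $y_i=x_i\notin U$, so $y\notin G_t$. The move
preserves every condition of the classes $1,\dots,t-1$ that is satisfied by both
$x$ and $z$: at $j\in T_s$, such a condition shares the label $z_j$ with $U^s_j$.
In addition, $y$ satisfies class $s$. By induction $y$ is rejected, and then $x$
is rejected in step 3.

So $Y=G_t$, and this set is returned in step 5.
\end{IEEEproof}

\subsection{Finding the best labelings.}
We combine the transformation of Section~\ref{Transforming} with the recurrence
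(\ref{Recurrence}).
\begin{algorithm}{\bf Listing solutions of a network.}\label{List}\\
{\bf Input:} a network and an integer $d\geqslant1$.\\
{\bf Output:} $d$ distinct solutions, or all solutions if there are fewer, or
\decline.\\
1. Apply Lemma~\ref{Tight}; if it finds that there is\\
\SP no solution, return $\emptyset$;\\
2. find the conditions; if the Helly property fails,\\
\SP return \decline;\\
3. number the classes, order the labels, set $X=X_0$;\\
4. for $t=1,\dots,q$, if class $t$ is not void,\\
\SP 4.1. find $G_t$ by Algorithm~\ref{Select};\\
\SP 4.2. for each $x\in G_t$ add $\mu^t_t(x)$ to $X$ if it is new;\\
5. return $X$.\\
The algorithm returns $X$ at once whenever $|X|=d$.\qed
\end{algorithm}
Steps 4.1 and 4.2 have to recognize equal labelings without reading them in
full. Fix a balanced binary tree with leaf set $T$. For a given labeling, name
each leaf by its label. Name each inner node by looking up the node and the
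names of its two children in a common dictionary, creating a new name when
necessary. Two labelings are equal exactly when their roots have the same name.
Old entries are kept, so a copy of a labeling with one label changed needs only
$O(\log n)$ lookups. With a balanced search tree as the dictionary, such an edit
costs $O(\log n\log(dn))$.

We store each $x\in X$ explicitly and update the sets $D_i$ when it is added.
After round $t$ we also keep the names of $x$ and of all its moves $\mu^t_s(x)$,
$s\leqslant t$. By (\ref{Sums}), creating them for a new $x$ takes $O(n)$ edits.
Passing from $t-1$ to $t$, which is done for void classes too, changes the move
for $s$ only on $T_s\cap T_t$. For each $x$ this takes at most
\[\sum_{s\leqslant t}|T_s\cap T_t|\leqslant2^{|K|}|T_t|\]
edits. So the whole run makes $O(dn)$ edits.

With each name we keep a doubly linked list of the pairs $(x,s)$ such that $x$
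does not satisfy class $s$ and its current move for $s$ has this name. An edit
updates these lists in constant time. The transitions ending at $y\in X$ are
precisely the entries in the list of the name of $y$.

Thus the costs of Algorithm~\ref{List} are as follows:\\
step 1 costs $O(\sigma(n,m)+(n+m)\log n)$;\\
steps 2 and 3 cost $O(n+m)$;\\
all steps 4.1 cost $O(m+dn\log(2d))$, by (\ref{Sums}) and (\ref{SelectCost});\\
all steps 4.2 and all edits cost $O(dn\log n\log(dn))$.\\
Their sum is
\begin{equation}\label{ListCost}
 O\bigl(\sigma(n,m)+m\log n+dn\log n\log(dn)\bigr).
\end{equation}
\begin{algorithm}{\bf Solving a minimax problem.}\label{Main}\\
{\bf Input:} a problem $\Phi$ and $d$, $1\leqslant d\leqslant|K|^n$.\\
{\bf Output:} a set of $d$ best labelings or \decline.\\
1. Reduce $\Phi$ to order two as in Section~\ref{Transforming};\\
2. sort the values in its tables, $w_1<\dots<w_r$;\\
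\SP let $L_k$ denote the output of Algorithm~\ref{List} for the\\
\SP threshold $w_k$, and let $L_0=\emptyset$;\\
3. find by bisection the least $k$ with $|L_k|=d$;\\
4. extend $L_{k-1}$ to $d$ distinct labelings by adding\\
\SP members of $L_k$, and return the result.\\
If step 1 or any call of Algorithm~\ref{List} discards its input, return
\decline.\qed
\end{algorithm}
\begin{theorem}\label{Final}
Let the label set $K$ be fixed. Let $\Phi$ be any problem of size $N$ with $n$
objects, and let $1\leqslant d\leqslant|K|^n$.
\begin{enumerate}
\item Algorithm~\ref{Main} stops in time $\Ot(N+n^2+dn)$ if it uses the graph
algorithm of \cite{BFGT}, and in time $N^{1+o(1)}+\Ot(dn)$ if it uses that of
\cite{CKLMP}.
\item Unless it returns \decline, it returns a set of $d$ best labelings.
\item If $\Phi$ has a non-uniform majority polymorphism, it does not return
\decline.
\end{enumerate}
\end{theorem}
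\begin{IEEEproof}
Steps 1 and 2 cost $O(N\log^2N)$, and step 4 costs $O(dn)$ with a prefix tree.
Algorithm~\ref{List} is called $O(\log N)$ times, on networks with $m=O(N)$
edges. The first statement follows from (\ref{ListCost}).

Suppose that nothing is discarded. Then step 1 has preserved the objective
function. Every call of Algorithm~\ref{List} either correctly reports that there
is no solution, or works on an equivalent tight network with the Helly property.
In the latter case $X=X_t$ after each completed round $t$, by
Lemmas~\ref{Growth} and \ref{Selection}. So $L_k$ consists of $d$ labelings of
value at most $w_k$, or of all such labelings if there are fewer.

Consequently the condition $|L_k|=d$ is monotone in $k$, and it holds for $k=r$.
For the least such $k$, the set $L_{k-1}$ contains every labeling of value less
than $w_k$. The labelings added in step 4 have value exactly $w_k$, and all
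omitted ones have value at least $w_k$. This proves the second statement and
shows that $w_k$ is the $d$-th best value.

Finally, let $\Phi$ have a majority polymorphism. The test in step 1 succeeds,
and the network for each threshold has the same polymorphism. It is preserved by
the transformation of Lemma~\ref{Tight}. By Lemma~\ref{Helly} the Helly test
succeeds as well, which proves the third statement.
\end{IEEEproof}

\section{Conclusion.}
For a fixed label set, $d$ best labelings of a problem with a majority
polymorphism can be found in almost the time needed to read the problem and to
write them down. The solutions for a threshold are built up in $O(n)$ rounds.
Each round tests one group of conditions on the entire current list by a search
in a graph with $O(d\log(2d))$ arcs. The operator is never constructed. All that
the listing requires of it is the Helly property, which is verified directly, so
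the output is reliable on arbitrary inputs.

Two questions remain open here. The algorithm works with subsets of $K$, so its
constants are exponential in $|K|$, whereas the bound of \cite{SFV} is cubic in
$|K|$. We do not know whether (\ref{Bounds}) holds with constants polynomial in
$|K|$. Nor do we know whether the $d$ labelings can be sorted by their values
within the same time.

\begin{thebibliography}{99}
\bibitem{SFV} M.~Schlesinger, B.~Flach, and E.~Vodolazskiy. M-best solutions for
a class of fuzzy constraint satisfaction problems. arXiv:1407.6166, 2014.
\bibitem{JCC} P.~Jeavons, D.~Cohen, and M.~C. Cooper. Constraints, consistency
and closure. \emph{Artificial Intelligence}, 101, 1998.
\bibitem{FV} T.~Feder and M.~Y. Vardi. The computational structure of monotone
monadic SNP and constraint satisfaction: a study through Datalog and group
theory. \emph{SIAM J. Comput.}, 28, 1998.
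\bibitem{Lawler} E.~L. Lawler. A procedure for computing the $K$ best solutions
to discrete optimization problems and its application to the shortest path
problem. \emph{Management Science}, 18, 1972.
\bibitem{CDG} H.~Chen, V.~Dalmau, and B.~Gru{\ss}ien. Arc consistency and
friends. \emph{J. Logic Comput.}, 23, 2013.
\bibitem{Feder} T.~Feder. Network flow and 2-satisfiability.
\emph{Algorithmica}, 11, 1994.
\bibitem{Zhuk} D.~Zhuk. Universal algorithms for the Constraint Satisfaction
Problem. arXiv:2612.39321, 2026.
\bibitem{Bodirsky} M.~Bodirsky. Taylor CSPs are FPT when parameterized by domain
size. arXiv:2612.43838, 2026.
\bibitem{APT} B.~Aspvall, M.~F. Plass, and R.~E. Tarjan. A linear-time algorithm
for testing the truth of certain quantified Boolean formulas.
\emph{Inform. Process. Lett.}, 8, 1979.
\bibitem{BK} L.~Barto and M.~Kozik. Constraint satisfaction problems solvable by
local consistency methods. \emph{J. ACM}, 61, 2014.
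\bibitem{TIAS} S.~Tsukiyama, M.~Ide, H.~Ariyoshi, and I.~Shirakawa. A new
algorithm for generating all the maximal independent sets.
\emph{SIAM J. Comput.}, 6, 1977.
\bibitem{SS} H.~Schnoor and I.~Schnoor. Enumerating all solutions for constraint
satisfaction problems. In \emph{Complexity of Constraints}, Dagstuhl Seminar
Proceedings 06401, 2006.
\bibitem{BDGM} A.~A. Bulatov, V.~Dalmau, M.~Grohe, and D.~Marx. Enumerating
homomorphisms. In \emph{Proc. STACS}, 2009. arXiv:0902.1256.
\bibitem{BFGT} M.~A. Bender, J.~T. Fineman, S.~Gilbert, and R.~E. Tarjan. A new
approach to incremental cycle detection and related problems.
\emph{ACM Trans. Algorithms}, 12, 2016.
\bibitem{CKLMP} L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, and
M.~Probst~Gutenberg. Almost-linear time algorithms for incremental graphs: cycle
detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. In
\emph{Proc. STOC}, 2024.
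\end{thebibliography}
\end{document}
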